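# Preference Modeling with an Unknown Selection Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking from pairwise comparisons in which respondents use only the $t$ most salient of $d$ features, and the analyst does not know what makes a feature salient. Bower and Balzano (2020) introduced this model, analyzed it for a known selection function, and asked how that function could be learned. We let the salience of each feature be an arbitrary unknown nondecreasing function of the absolute difference between the two items. For every fixed $t$, we learn the selection function in polynomial time from one vote per pair, provided that the weights are nonzero and the low-order marginals of the features have bounded density. The learned function abstains on a small fraction of pairs and, with high probability, is exactly right on all others. The underlying ranking can therefore be estimated at the same rate as if the selection function were known. With two votes per pair, we predict comparisons in polynomial time on every distribution where the selection function could be learned from polynomially many direct observations of it.

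## 1 Introduction

Pairwise comparisons can be intransitive even when respondents agree on how the items should be ranked. The *salient feature preference model* of Bower and Balzano (2020) explains this by limited attention. A judgment vector $w^*$ ranks the items using all $d$ features, but a respondent who sees only two items uses the features chosen by a selection function $\tau$. When $\tau$ is known, estimating $w^*$ is a logistic regression.

The selection function, however, is the part of the model that an analyst is least likely to know. The rule proposed with the model selects the $t$ largest feature differences, so it changes with the units of measurement. A wrong guess can be costly. Suppose that larger apartments are farther from town, and that respondents notice distance much sooner than size. An analyst who believes that size decided a comparison will see the smaller apartment win, and will conclude that space is undesirable. More data do not correct this error.

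Learning $\tau$ raises three difficulties. A comparison reveals one noisy bit and never shows which features were used. The candidate selection functions form a nonparametric class, which stays exponentially large after discretization. Finally, an estimate of $\tau$ that errs on even a small fraction of pairs can leave a bias in $\hat w$ that never vanishes.

We overcome these difficulties for every fixed $t$.

1. We learn $\tau$ in polynomial time from one vote per pair, without assuming independent features or continuous salience (Theorem 1).
2. After this initial stage, maximum likelihood attains the error bound that Bower and Balzano proved for known $\tau$. It keeps all but an arbitrarily small fraction of the Fisher information (Corollary 1.1).
3. With two votes per pair, we predict comparisons under a condition on the features that is necessary for learning $\tau$ even when $\tau$ is directly observed (Theorem 2 and Proposition 1).

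The main idea is as follows. For each feature, consider the pairs whose difference in that feature is as large as possible. In one of these $d$ groups the defining feature is always the most salient, although we do not know which group it is. We remove groups one at a time, and each feature pays for the errors in its groups out of credit that all features earn at the same rate. This loses a factor of $d$ per selected feature, *however finely the features are discretized*. A loss proportional to the number of bins would cancel the benefit of refining them.

### 1.1 Related Work

**Context and attention.** The closest work is Bower and Balzano (2020), whose guarantees require $\tau$ to be known. They propose learning both $\tau$ and the features as future work. We address $\tau$ and keep their assumption that the features are observed. Other models of context effects and intransitivity have parameters for each item, so they do not extend to new items (Chen and Joachims, 2016; Seshadri et al., 2019; Lee and Chen, 2025). Work on attribute non-attendance fits parametric latent class models (Scarpa et al., 2009), and Xing (2026) studies information-theoretic limits of reward learning under limited attention. We know of no published polynomial-time guarantee for an unknown selection function.

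**Regression with hidden selection.** Our problem is a mixture of experts with a hard, nonparametric gate. Related algorithms for hidden gates use Gaussian covariates and a parametric gate (Makkuva et al., 2019; the unknown-index model of Cherapanamjeri et al., 2023). With $t=1$ and binary features, the model contains probabilistic decision lists, which Kearns and Schapire (1994) learn under an ordering condition on the probabilities.

**Techniques.** Removing one group at a time comes from Rivest (1987), and our recursion resembles that of Ehrenfeucht and Haussler (1989). Schmitt and Martignon (2006) give a greedy approximation for ordering binary cues. Our credit scheme is a primal-dual argument in the style of Bar-Yehuda and Even (1981). Abstaining instead of erring follows Rivest and Sloan (1988), and we bound abstentions by a symmetry argument like that of Kane et al. (2017). Using two labels to measure the squared error of a probability is also known; see Johnson et al. (2024).

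**Notation.** We write $[d]=\{1,\dots,d\}$ and $\sigma(u)=1/(1+e^{-u})$. The vector $x^S$ agrees with $x$ on $S$ and is zero elsewhere. We often use $e^{-|u|}/4\le\sigma'(u)\le1/4$. Constants in $O(\cdot)$ are absolute, and time counts arithmetic operations.

## 2 Model and Algorithm

**Salient Feature Preference Model.** Item $i$ has known features $U_i\in[0,1]^d$, and the true ranking sorts the items by $\langle w^*,U_i\rangle$. Pairs are sampled independently. We identify a pair with $x=U_i-U_j$, whose law $\mu$ is unknown. A vote $y\in\{0,1\}$ favors item $i$ with probability
$$p(x)=\sigma\big(\langle w^*,x^{\tau(x)}\rangle\big).$$
Let $b^*$, $W\ge1$ and $w_{\min}\le1$ be known bounds with
$$|\langle w^*,x^{\tau(x)}\rangle|\le b^*\ \text{ almost surely},\qquad t\|w^*\|_\infty\le W,\qquad \min_k|w^*_k|\ge w_{\min}.$$

**Selection Function.** Let $\phi_1,\dots,\phi_d:[0,1]\to\mathbb R$ be unknown nondecreasing *salience functions*. Feature $k$ *precedes* feature $l$ at $x$ if $\phi_k(|x_k|)>\phi_l(|x_l|)$, or if these are equal and $k<l$. The set $\tau(x)$ consists of the first $t$ features, where $1\le t<d$.

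The choice $\phi_k(u)=u^2/4$ is the variance rule of Bower and Balzano. The choice $\phi_k(u)=|w_k^*|u$ measures salience in units of utility, as in Kőszegi and Szeidl (2013). Step functions give lexicographic rules with unknown priorities and thresholds, as in Tversky (1969).

**Assumption A.** For a known integer $s$ with $\min(2t,d)\le s\le d$ and a known $B\ge1$, the law of any $s$ coordinates of $x$ is at most $B$ times the uniform distribution on $[-1,1]^s$.

This allows strong dependence. For example, arbitrary item features perturbed by independent noise, uniform on an interval of length $h$, satisfy it with $B=(2/h)^s$.

**Algorithm: Bins.** The algorithm has parameters $q\ge2$, $m$, $n$ and $\eta$. Draw $q-1$ pairs. For each feature $k$, cut $[0,1]$ at their values of $|x_k|$ and at $0,1/q,\dots,1$. Every cut point, and every open interval between consecutive cut points, is a *bin*, and so is its negative. Each feature has at most $Q=8q$ bins. List them by increasing absolute value, with mirror images adjacent.

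A *box* is a product $C=\prod_k I_k$ in which each $I_k$ is a single bin or the union of an initial segment of the list. A *node* $(C,S)$ is a nonempty box together with a set $S\subseteq[d]$, such that $I_k$ is a single bin for $k\in S$ and an initial segment for $k\notin S$. For $k\notin S$, the *slab* $C_k$ is obtained by replacing $I_k$ with its last bin. Then $(C_k,S\cup\{k\})$ is again a node.

**Algorithm: Sweeps.** A *sweep* of $(C,S)$ uses a rule that assigns nonnegative prices to slabs. Each feature $k\notin S$ starts with zero credit. While $C$ is nonempty, perform the following round.

1. Price the current slab $C_k$ for every $k\notin S$.
2. Raise all credits by the least common amount, possibly zero, that lets some feature afford its slab.
3. The first such feature pays the price from its credit, and its slab is removed from $C$.

There are at most $dQ$ rounds, and the purchased slabs partition the original box.

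**Algorithm: Partitions.** Fix a depth $u$ and a nonnegative cost for nodes with $|S|=u$, which we call *leaves*. The partition of a leaf is the leaf itself. To partition a node with $|S|<u$, sweep it, pricing each slab at the total cost of its recursively computed partition. Return the leaves of the purchased slabs.

Apply this to $([-1,1]^d,\emptyset)$. Let $\mathrm{Cost}_u$ be the total cost, and let $\hat\tau_u(x)$ be the set $S$ of the leaf containing $x$.

**Algorithm: The cost of a leaf.** The cost searches for evidence that $p$ varies within the leaf. Draw $m$ comparisons $(x^i,y^i)$, and let $\hat\mu$ be the empirical law of the $x^i$. For $c\in[0,1]$ and a node $(D,T)$ with $|T|=s$, put
$$\mathrm{Dev}_c(D,T)=\Big|\frac1m\sum_{i:\,x^i\in D}(y^i-c)\Big|.$$
If $|T|<s$, sweep $(D,T)$ with each slab priced at its $\hat\mu$-mass, and put
$$\mathrm{Dev}_c(D,T)=\sum_{k\notin T}\ \sum_{\beta}\ \max_{D'}\ \mathrm{Dev}_c(D',T\cup\{k\}).$$
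Here $\beta$ ranges over the bins of feature $k$, and $D'$ ranges over all slabs of feature $k$ with bin $\beta$ that were *priced* during this sweep. An empty maximum is zero. The cost of a leaf is
$$\min_{c\in\{0,1/q,\dots,1\}}\mathrm{Dev}_c(C,S).\tag{1}$$
Let $\hat\tau=\hat\tau_u$ for the smallest $u\in[s-1]$ with $\mathrm{Cost}_u\le4d^s\eta$, and declare failure if there is none. Thus $t$ need not be known.

**Algorithm: Certification.** A collection of pairs $z$ with labels $S_z\subseteq[d]$ *supports* a set $S$ at $x$ if, for all $k\in S$ and $l\notin S$, it contains a pair $z$ with
$$k\in S_z,\qquad l\notin S_z,\qquad |z_k|\le|x_k|,\qquad |z_l|\ge|x_l|.\tag{2}$$
Draw $n$ fresh pairs and label them with $\hat\tau$. Let $G$ be the set of $x$ at which they support $\hat\tau(x)$. The output is $(\hat\tau,G)$.

## 3 Theory

Some condition on $\mu$ is unavoidable. If two features always increase together, monotonicity says very little about which of them is more salient. To quantify this, call a set of pairs a *chain* for $(k,l)$ if it can be ordered so that $|x_k|$ and $|x_l|$ both strictly increase. Define
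$$\Lambda_n=\frac1n\max_{k\ne l}\ \mathbb E\big[\text{size of the largest chain for $(k,l)$ among $n$ sampled pairs}\big].$$
Assumption A gives $\Lambda_n\le5\sqrt{B/n}$ (Lemma 3). If every $|x_k|$ takes at most $v$ values, then $\Lambda_n\le v/n$.

**Proposition 1 (A necessary condition).** *Consider a learner that knows $\mu$ and $t$, has unlimited time, and is told $\tau(x)$ for each of $m\ge1$ sampled pairs. Suppose that, for all salience functions, it mispredicts $\tau$ on a fresh pair with probability at most $r$. Then $\Lambda_n\le12r+6\sqrt{m/n}$ for all $n\ge m$.*

All proofs are in the Supplement. Our main result is the following.

**Theorem 1 (Learning the selection function).** *Suppose that Assumption A holds and $w_{\min}>0$. Let $\alpha,\delta\in(0,1)$ and*
$$K=\frac{d^sBWe^{b^*}}{w_{\min}\,\alpha\,\delta}.$$
*With the parameters given in Section 6, the algorithm uses $K^{O(s)}$ time and pairs, with at most one vote per pair. With probability at least $1-\delta$,*
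$$\hat\tau(x)=\tau(x)\ \text{ for every }x\in G,\qquad\text{and}\qquad\mu(G)\ge1-\alpha .$$

We comment on the quantities in the theorem. For fixed $t$ and $s=\min(2t,d)$, the bound is polynomial. It depends neither on the salience functions nor on the number of items. The factor $e^{b^*}$ is already present when $\tau$ is known. Some lower bound on the weights is needed to recover $\tau$, since votes cannot reveal which of two zero-weight features was selected.

Exactness on $G$ is what removes the bias from the estimate of $w^*$. As in Bower and Balzano, let
$$\lambda=\lambda_{\min}\big(\mathbb E\,x^{\tau(x)}(x^{\tau(x)})^\top\big).$$
Even for known $\tau$, identifiability of $w^*$ requires $\lambda>0$.

**Corollary 1.1 (Learning $w^*$ and the ranking).** *In the setting of Theorem 1, let $\lambda>0$ and $\alpha\le\lambda/(2t)$. Draw $M\ge16t\lambda^{-1}\log(d/\delta)$ further comparisons and keep those in $G$. Let $\hat w$ maximize their logistic likelihood with covariates $x^{\hat\tau(x)}$, subject to $|\langle w,x^{\hat\tau(x)}\rangle|\le b^*$ on the kept pairs. With probability at least $1-3\delta$,*
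$$\|\hat w-w^*\|_2\le R:=\frac{32e^{b^*}}{\lambda}\sqrt{\frac tM}\Big(\frac12+\sqrt{2\log(1/\delta)}\Big).$$
*On this event, $\hat w$ correctly orders all items $i,j$ with $|\langle w^*,U_i-U_j\rangle|>R\|U_i-U_j\|_2$. Moreover, the Fisher information per sampled pair is at least $1-t\alpha e^{b^*}/\lambda$ times its value for known $\tau$.*

In our normalization, $R$ is at most a constant times the error bound in Theorem 1 of Bower and Balzano. The cost of the initial stage does not grow with $M$.

Both data sets studied by Bower and Balzano contain several votes per pair. A second vote lets us predict comparisons without Assumption A or a lower bound on the weights, even if the model is only approximately correct. Suppose that each pair receives two conditionally independent votes $y,\bar y$ with an arbitrary common mean $p^\dagger(x)$. Partition to depth $t$, replacing (1) by
$$\max\Big\{0,\ \min_{c\in[0,1]}\frac1m\sum_{i:\,x^i\in C}(y^i-c)(\bar y^i-c)\Big\}.\tag{3}$$
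On each leaf, let $\hat p$ equal a minimizing $c$.

**Theorem 2 (Two votes per pair).** *For every $\mu$, every $p^\dagger$, and every model $p$ of Section 2 with the given $t$ and $W$, this algorithm takes time $m(dq)^{O(t)}$ and satisfies*
$$\mathbb E\|\hat p-p^\dagger\|^2\le2d^t\Big(\|p-p^\dagger\|^2+d^2\Lambda_q+\frac{W^2}{q^2}\Big)+O\Big((8d^2q)^t\sqrt{\frac{d\log q}{m}}\Big),$$
*where the norms are in $L^2(\mu)$.*

Combine this with Proposition 1. Fix $t$, and take any family of distributions on which $\tau$ can be learned to error $\varepsilon$ from $\mathrm{poly}(d,1/\varepsilon)$ direct observations. Then $\Lambda_q\le\varepsilon/(8d^{t+2})$ for a polynomial $q$. Hence, when $p^\dagger=p$, two votes per pair suffice to learn $p$ to squared error $\varepsilon$ in time $\mathrm{poly}(d,W,1/\varepsilon)$.

The second vote also yields $w^*$ when some salient features are irrelevant to the ranking.

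**Corollary 2.1 (Arbitrary weights).** *Suppose that Assumption A holds, $t$ is known, and $\lambda>0$. For $\gamma,\delta\in(0,1)$, two votes per pair suffice to find $\hat w$ with $\|\hat w-w^*\|_\infty\le3\gamma$, with probability at least $1-\delta$, in time $\big(d^tBWe^{b^*}/(\lambda\gamma\delta)\big)^{O(t)}$.*

Finally, we consider the dependence on $t$. In *noisy $k$-XOR*, a sample consists of $k$ random distinct indices in $[N]$ and a sign. The task is to distinguish uniformly random signs from signs that equal the product of the indexed entries of a secret $g\in\{\pm1\}^N$ with probability $3/4$. A standard hypothesis is that this takes time $N^{\Omega(k)}$; see Bangachev et al. (2024).

**Proposition 2 (Dependence on $t$).** *Under this hypothesis, learning $p$ from two votes per pair to squared error $1/1000$, with probability $9/10$, takes time $d^{\Omega(t)}$. This holds even if $\|w^*\|_\infty\le2$ and $x\in\{0,1\}^d$, so that $\Lambda_q\le2/q$.*

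## 4 Conclusion

When respondents use a bounded number of features, the ranking behind their comparisons can be recovered efficiently without knowing how they perceive those features. It is enough that a larger difference is never less salient.

The results are theoretical. The polynomials are large, with degree $O(t^2)$ in $d$. They address the regime of the district data, where Bower and Balzano selected $t=2$, but not that of the shoe data, where $t$ was typically in the hundreds. We have not determined whether the degree must grow with $t$ under the assumptions of Theorem 1. Respondents with different salience functions are another natural next case.

# Supplement

## 5 Proof of Proposition 1

Fix $k\ne l$. Cut each of the axes $|x_k|$ and $|x_l|$ at its $j/(2m)$-quantiles, $1\le j<2m$. Deleting the cut points leaves at most $2m$ intervals on each axis, each of mass at most $1/(2m)$. Their products form a grid. Let $\omega$ be the largest mass of a path of cells that crosses the grid by steps up and to the right.

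A chain has at most $4m$ points with a coordinate at a cut point. Its other points lie on a single path, and there are at most $2^{4m}$ paths. Hoeffding's maximal inequality therefore bounds the expected size of the largest chain, divided by $n$, by
$$\omega+\sqrt{\frac{4m\log2}{2n}}+\frac{4m}n\le\omega+6\sqrt{\frac mn}.$$

It remains to show that $\omega\le12r$. Split a path of mass $\omega$ into maximal straight segments. Segments three apart are strictly separated in both coordinates. Keeping the heaviest residue class modulo three and taking convex hulls gives rectangles $I_j\times J_j$ with $I_1<I_2<\cdots$ and $J_1<J_2<\cdots$. Their total mass is at least $\omega/3$. Each has mass at most $1/(2m)$, because it lies in one row or one column.

Choose independent uniform signs $\theta_j$. Put $\phi_k=4j$ on $I_j$ and $\phi_l=4j+\theta_j$ on $J_j$. Let each function equal $2$ before its first interval and $4j+2$ in the gap after its $j$th interval. Give $t-1$ other features a very large constant salience, and give the rest salience $0$.

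Now $\tau(x)$ depends on $\theta_j$ exactly when $(|x_k|,|x_l|)\in I_j\times J_j$. The sample misses a given rectangle with probability at least $1/2$. In that case, the learner errs at each point of the rectangle with probability at least $1/2$. Hence $r\ge\omega/12$. ∎

## 6 Proof of Theorem 1

Let $\tilde x$ be obtained by replacing each coordinate of $x$ with the midpoint of its bin. Write $\tilde\tau(x)=\tau(\tilde x)$ and $\tilde p(x)=p(\tilde x)$. Wherever $\tilde\tau=\tau$, we have $|p-\tilde p|\le W/q$.

Call a node $(C,S)$ *faithful* if, for every $x\in C$, the set $S$ consists of the first $|S|$ features at $\tilde x$. On a faithful node with $|S|=t$, the function $\tilde p$ is constant.

Let $\zeta$ be the largest value of
$$|\hat\mu(C)-\mu(C)|\qquad\text{and}\qquad\Big|\frac1m\sum_{i:\,x^i\in C}(y^i-c)-\int_C(p-c)\,d\mu\Big|$$
over all boxes $C$ and all $c\in[0,1]$. There are at most $(2Q+1)^d$ boxes, and the extreme values occur at $c\in\{0,1\}$. By Hoeffding's inequality, with probability at least $1-\delta/4$,
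$$\zeta=O\Big(\sqrt{\big(d\log Q+\log(1/\delta)\big)/m}\Big).$$
The proof uses Lemmas 3–6, which follow it.

**Parameters.** Set
$$n=\Big\lceil\frac{1600d^4B}{\alpha^2\delta^2}\Big\rceil,\qquad \alpha_0=\frac{\delta}{4n},\qquad \eta=\Big(\frac{\alpha_0w_{\min}}{20d^{3s}Be^{b^*}}\Big)^2,\qquad q=\Big\lceil\frac W\eta+\frac{400d^4B}{\eta^2\delta^2}\Big\rceil.$$
These numbers and their reciprocals are at most $K^{O(1)}$. By Lemma 3(c,d), Markov's inequality and the bound on $\zeta$, some $m=K^{O(s)}$ ensures that, with probability at least $1-\delta/2$,
$$\mu(\tau\ne\tilde\tau)\le\eta,\qquad W/q\le\eta,\qquad(d^2Q)^s\zeta\le\eta.\tag{4}$$
We assume (4) from now on. It implies $\int|p-\tilde p|\,d\mu\le2\eta$.

A sweep prices at most $d^2Q$ slabs, and the two recursions together have depth $s$. The running time is therefore $m(dQ)^{O(s)}=K^{O(s)}$.

**The true depth has small cost.** On a faithful leaf at depth $t$, choose a grid value $c$ within $1/q$ of $\tilde p$. By Lemma 6(a), the cost of this leaf is at most
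$$d^{s-t}\int_C\big(|p-\tilde p|+1/q\big)\,d\mu+(dQ)^{s-t}\zeta.$$
Lemma 5 now gives
$$\mathrm{Cost}_t\le3d^s\eta+d^t(dQ)^s\zeta\le4d^s\eta.$$
So the algorithm chooses a depth $u\le t$.

**Small cost forces the correct selection.** Put $\rho=\sqrt\eta$, and let $c(x)$ be the minimizer in (1) for the leaf containing $x$. Summing Lemma 6(b) over the at most $(dQ)^u$ leaves gives
$$\rho\,d^{-s}\mu(\tilde\tau\not\subseteq\hat\tau)\le4d^s\eta+2\eta+4\eta+\rho\,\mu\big(\tilde\tau\not\subseteq\hat\tau,\ |\tilde p-c|<\rho\big).\tag{5}$$
By (4), the last probability is at most $\eta+\mu(\tau\not\subseteq\hat\tau,\ |p-c|<2\rho)$.

A sweep purchases at most one slab for each feature and bin. Hence a leaf is determined by the sequence $(k_1,\dots,k_u)$ of features on its path, together with their bins. Fix this sequence, and let $S=\{k_1,\dots,k_u\}$. On the leaves with this sequence, $c(x)=h(x^S)$ for a single function $h$.

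Also fix a $t$-element set $S'\not\subseteq S$, and choose $l\in S'\setminus S$. Consider the event
$$|\langle w^*,x^{S'}\rangle|\le b^*,\qquad\big|\sigma(\langle w^*,x^{S'}\rangle)-h(x^S)\big|<2\rho.$$
It involves at most $s$ coordinates. When the others are fixed, it confines $x_l$ to an interval of length at most $16e^{b^*}\rho/w_{\min}$. By Assumption A, its probability is at most $8Be^{b^*}\rho/w_{\min}$. This holds for every $h$, so it does not matter that $h$ depends on the data.

There are at most $d^{2s}$ choices of the sequence and $S'$. Substituting in (5) gives
$$\mu(\tau\not\subseteq\hat\tau)\le\eta+d^s\Big(10d^s\rho+\eta+\frac{8d^{2s}Be^{b^*}\rho}{w_{\min}}\Big)\le\frac{20d^{3s}Be^{b^*}\rho}{w_{\min}}=\alpha_0 .$$
If $u<t$, the left side equals $1$. Therefore $u=t$ and $\mu(\hat\tau\ne\tau)\le\alpha_0$.

**Certification.** With probability at least $1-n\alpha_0=1-\delta/4$, all $n$ fresh pairs are labeled correctly. Lemma 3(a) then gives $\hat\tau=\tau$ everywhere on $G$.

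By Lemma 3(b,d) and Markov's inequality, with probability at least $1-\delta/4$ these pairs, with their true labels, support $\tau(x)$ outside a set of mass $\alpha/2$. On both events, $\mu(G)\ge1-\alpha/2-\alpha_0\ge1-\alpha$. The total failure probability is at most $\delta$. ∎

It remains to prove the four lemmas.

**Lemma 3 (Consequences of monotonicity).** *Label $n-1$ independent pairs with $\tau$.*

*(a) If they support a $t$-element set $S$ at $x$, then $\tau(x)=S$.*

*(b) For a fresh $x\sim\mu$, they support $\tau(x)$ with probability at least $1-d^2\Lambda_n$.*

*(c) The bins satisfy $\mathbb E\,\mu(\tau\ne\tilde\tau)\le d^2\Lambda_q$.*

*(d) Under Assumption A, $\Lambda_n\le5\sqrt{B/n}$.*

*Proof.* (a) In (2), feature $k$ precedes $l$ at $z$. By monotonicity it also precedes $l$ at $x$.

(b) Fix $(k,l)$ and consider all $n$ pairs, including $x$. Call a pair *exposed* if it selects $k$ but not $l$, and no other pair satisfies (2) for it. Of two exposed pairs, one must be strictly larger in both $|x_k|$ and $|x_l|$. So the exposed pairs form a chain. By symmetry, $x$ is exposed with probability at most $\Lambda_n$. Sum over $(k,l)$.

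(c) For a pair $z$ used to build the bins, $|z_k|$ and $|z_l|$ are cut points. Hence (2) remains true when $x$ is replaced by $\tilde x$. Apply (a) and (b) with $n=q$.

(d) Any $j$ given pairs form a chain with probability at most $B^j/j!$. So a chain of size $j$ exists with probability at most $\binom nj B^j/j!\le(e^2Bn/j^2)^j$. This is at most $2^{-j}$ for $j\ge4\sqrt{Bn}$. The expected size of the largest chain is thus at most $4\sqrt{Bn}+1\le5\sqrt{Bn}$. ∎

In each round of a sweep of $(C,S)$, evaluate every feature outside $S$ at the midpoint of its last remaining bin. The feature that precedes the others is the *leader*. The algorithm does not know it. A *phase* is a maximal run of rounds with the same leader and the same last bin for that leader. Let $L_j$ be the leader's slab in the first round of phase $j$.

**Lemma 4 (Sweeps).** *There are at most $dQ$ phases. The slabs $L_j$ are disjoint and correspond to distinct pairs of a feature and a bin. For $x\in L_j$, the leader precedes all other features outside $S$ at $\tilde x$. If the leader's price is at most $P_j$ throughout phase $j$, then the total paid during the first $J$ phases is at most $d\sum_{j\le J}P_j$.*

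*Proof.* Removing a bin of another feature cannot increase that feature's salience. So a phase ends only when the leader buys its slab or the box becomes empty. At that time all of $L_j$ has been removed. This proves the first two statements. The third holds because, on $L_j$, the leader is in its last bin and every other feature outside $S$ is in its last bin or an earlier one.

During phase $j$, the leader's credit starts nonnegative and is not spent before the last round. After any positive raise, this credit is at most the leader's current price, because the raise was the least possible. Hence the raises during phase $j$ sum to at most $P_j$. Each raise goes to at most $d$ features, and all payments come from credit already issued. ∎

**Lemma 5 (Partitions).** *Let $\nu$ be a finite measure and $\xi\ge0$. If every faithful leaf $(C,S)$ at depth $u$ has cost at most $\nu(C)+\xi$, then*
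$$\mathrm{Cost}_u\le d^u\big(\nu([-1,1]^d)+(dQ)^u\xi\big).$$

*Proof.* We show by induction on $r=u-|S|$ that the partition of a faithful node costs at most $d^r(\nu(C)+(dQ)^r\xi)$. The case $r=0$ is the hypothesis.

For $r\ge1$, every slab of the leader during phase $j$ is faithful and lies in $L_j$. Its price is therefore at most
$$P_j=d^{r-1}\big(\nu(L_j)+(dQ)^{r-1}\xi\big).$$
Lemma 4 and the disjointness of the $L_j$ complete the induction. The root is faithful, so the lemma follows. ∎

**Lemma 6 (The cost detects missing features).** *Let $(C,S)$ be a node with $r=s-|S|\ge0$, and let $c\in[0,1]$.*

*(a) We have $\mathrm{Dev}_c(C,S)\le d^r\int_C|p-c|\,d\mu+(dQ)^r\zeta$.*

*(b) Suppose that $|S|\le t$ and $0<\rho\le1$. Put $Z=C\cap\{\tilde\tau\not\subseteq S\}$ and*
$$\nu(A)=\int_A\big(|p-\tilde p|+\rho\,\mathbf 1\{|\tilde p-c|<\rho\}\big)\,d\mu.$$
*Then*
$$\rho\,d^{-s}\mu(Z)\le\mathrm{Dev}_c(C,S)+\nu(Z)+4(dQ)^r\zeta.$$

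*Proof.* (a) For $r=0$, this follows from the definition of $\zeta$. For the inductive step, the sum defining $\mathrm{Dev}_c$ has at most $dQ$ terms. For each fixed feature, slabs with different bins are disjoint, so every point is counted at most $d$ times.

(b) Call a node $(D,T)$ with $D\subseteq C$ and $T\supseteq S$ *good* if, for every $x\in D$, the set $T\setminus S$ consists of the first $|T\setminus S|$ features outside $S$ at $\tilde x$. We claim that a good node with $a=s-|T|\ge0$ satisfies
$$\mathrm{Dev}_c(D,T)\ge\rho\,d^{-a}\hat\mu(D)-\nu(D)-2(dQ)^a\zeta.\tag{6}$$

If $a=0$, then either $|T\setminus S|\ge t$ or $T=[d]$. In both cases $\tilde\tau\subseteq T$ on $D$. The coordinates in $T$ have fixed bins, so $\tilde\tau$ and $\tilde p$ are constant on $D$. Therefore
$$\mathrm{Dev}_c(D,T)\ge|\tilde p-c|\,\mu(D)-\int_D|p-\tilde p|\,d\mu-\zeta\ge\rho\,\mu(D)-\nu(D)-\zeta,$$
which gives (6).

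If $a\ge1$, consider the sweep of $(D,T)$ by empirical mass. Its slabs $L_j$ give good nodes and appear in distinct terms of the sum defining $\mathrm{Dev}_c$. The total paid is $\hat\mu(D)$, and the leader's price in phase $j$ is at most $\hat\mu(L_j)$. By Lemma 4,
$$\sum_j\hat\mu(L_j)\ge\hat\mu(D)/d.$$
Summing the inductive bound over the disjoint sets $L_j$ proves (6).

If $|S|<t$, then $Z=C$, and (b) follows from (6) applied to $(C,S)$.

If $|S|=t$, then $r\ge1$. The features of $S$ have constant rounded salience on $C$. In the sweep of $(C,S)$, consider only the phases whose leader precedes some member of $S$. Successive leaders never move earlier in the salience order, so these phases come first. Their slabs $L_j$ lie in $Z$. After these phases, every remaining point has $\tilde\tau=S$, so all of $Z$ has been purchased. Lemma 4 gives $\sum_j\hat\mu(L_j)\ge\hat\mu(Z)/d$, where the sum is over these phases. Summing (6) over their slabs gives
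$$\mathrm{Dev}_c(C,S)\ge\rho\,d^{-r}\hat\mu(Z)-\nu(Z)-2(dQ)^r\zeta.$$

Finally, $C\setminus Z$ is a box, since it restricts each feature outside $S$ to the bins at which that feature follows all of $S$. Thus $\mu(Z)\le\hat\mu(Z)+2\zeta$, and (b) follows. ∎

## 7 Proof of Corollary 1.1

Condition on the success of Theorem 1. We use the same strong convexity argument as Bower and Balzano.

Put $z=\mathbf 1_G(x)\,x^{\tau(x)}$, which the learner can compute. Then $\|z\|_2^2\le t$ and
$$\lambda_{\min}(\mathbb E\,zz^\top)\ge\lambda-t\alpha\ge\lambda/2.$$
The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $t$. If the mean of the sum has least eigenvalue $\ell$, then the sum has least eigenvalue at least $\ell/2$, except with probability $de^{-\ell/(8t)}$. So with probability at least $1-\delta$, the empirical second moment of $z$ is at least $(\lambda/4)I$.

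Let $\mathcal L$ be the negative log-likelihood of the kept pairs, divided by $M$. Its gradient $g$ at $w^*$ is an average of $M$ independent vectors $(\sigma(\langle w^*,z\rangle)-y)z$. These have mean exactly zero, because $\hat\tau=\tau$ on $G$. Hence $\mathbb E\|g\|_2\le\frac12\sqrt{t/M}$. Changing one sample changes $\|g\|_2$ by at most $2\sqrt t/M$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|g\|_2\le\sqrt{t/M}\,\Big(\tfrac12+\sqrt{2\log(1/\delta)}\Big).$$

Let $\Delta=\hat w-w^*$. Along the segment from $w^*$ to $\hat w$, all logits of kept pairs lie in $[-b^*,b^*]$. Taylor's theorem gives
$$0\ge\mathcal L(\hat w)-\mathcal L(w^*)\ge-\|g\|_2\|\Delta\|_2+\frac{\lambda e^{-b^*}}{32}\|\Delta\|_2^2 .$$
This proves $\|\Delta\|_2\le R$. The statement about the ranking follows from the Cauchy–Schwarz inequality.

For known $\tau$, the Fisher information is
$$\mathbb E\,\sigma'(\langle w^*,x^{\tau(x)}\rangle)\,x^{\tau(x)}(x^{\tau(x)})^\top\succeq\frac{\lambda e^{-b^*}}4 I.$$
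Discarding the pairs outside $G$ subtracts a positive semidefinite matrix of norm at most $t\alpha/4$. This proves the last statement. ∎

## 8 Two Votes per Pair: Proofs of Theorem 2 and Corollary 2.1

### 8.1 Proof of Theorem 2

Conditional independence of the two votes gives
$$\mathbb E[(y-c)(\bar y-c)\mid x]=(p^\dagger(x)-c)^2.$$
Let $\zeta'$ be the largest absolute difference, over boxes $C$ and $c\in[0,1]$, between the empirical average in (3) and $\int_C(p^\dagger-c)^2d\mu$. Both are quadratics in $c$. Applying Hoeffding's maximal inequality to their three coefficients gives $\mathbb E\zeta'=O(\sqrt{d\log q/m})$.

On a faithful leaf $\tilde p$ is constant, so the cost (3) is at most $\int_C(p^\dagger-\tilde p)^2d\mu+\zeta'$. On any leaf, $\int_C(p^\dagger-\hat p)^2d\mu$ is at most the cost plus $\zeta'$. There are at most $(dQ)^t$ leaves. Lemma 5, which does not use Assumption A, gives
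$$\|\hat p-p^\dagger\|^2\le d^t\|\tilde p-p^\dagger\|^2+2(d^2Q)^t\zeta'.$$
By Lemma 3(c), $\mathbb E\|\tilde p-p\|^2\le d^2\Lambda_q+W^2/q^2$. The bound follows from
$$\|\tilde p-p^\dagger\|^2\le2\|\tilde p-p\|^2+2\|p-p^\dagger\|^2.$$
The recursion evaluates at most $(d^2Q)^t$ leaves, which gives the running time. ∎

### 8.2 Proof of Corollary 2.1

Put
$$\kappa=\frac{\lambda}{5d^t},\qquad\theta=\frac{\gamma\kappa}{40d^tBe^{b^*}}.$$
By Theorem 2, Lemma 3(d) and Markov's inequality, we can obtain $\|\hat p-p\|^2\le\kappa\theta^2$ within the stated time, with probability at least $1-\delta/2$. Then $\mu(|\hat p-p|>\theta)\le\kappa$.

Consider all vectors $v$ with at most $t$ nonzero entries, each a multiple of $\theta/t$ in $[-W,W]$. Using fresh pairs, estimate all the probabilities
$$\mu\big(|\sigma(\langle v,x\rangle)-\hat p(x)|\le2\theta\big)$$
to within $\kappa$, with total failure probability at most $\delta/2$. Call $v$ *popular* if its estimate is at least $3\kappa$. Let $\hat w_k$ be the entry $v_k$ of largest absolute value among popular vectors.

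First, $\lambda\le\mu(k\in\tau)$ for every $k$. So some set $S\ni k$ has $\mu(\tau=S)\ge5\kappa$. Rounding $(w^*)^S$ to the grid gives a popular vector with $|v_k-w_k^*|\le\gamma$.

Conversely, let $v$ be popular. Then $|\sigma(\langle v,x\rangle)-p(x)|\le3\theta$ with probability at least $\kappa$. For some $S$, this event and $\tau(x)=S$ hold together with probability at least $\kappa/d^t$. For $|u|\le b^*$ we have
$$|\sigma(u')-\sigma(u)|\ge\tfrac14e^{-b^*-1}\min(|u'-u|,1).$$
So on that joint event, the vector $a=v-(w^*)^S$ satisfies $|\langle a,x\rangle|\le40e^{b^*}\theta$. This vector has at most $s$ nonzero entries. If $a\ne0$, Assumption A gives
$$\frac{\kappa}{d^t}\le\frac{40Be^{b^*}\theta}{\|a\|_\infty},$$
and hence $\|a\|_\infty\le\gamma$.

Thus $\hat w_k$ is within $\gamma$ of either $w_k^*$ or $0$. In the second case, its maximality gives $|w_k^*|\le2\gamma$. In both cases, $|\hat w_k-w_k^*|\le3\gamma$. ∎

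## 9 Proof of Proposition 2

Take $t=k+1$ and $d=kN+k+1$. Encode the indices $(i_1,\dots,i_k)$ of an XOR sample by the features $x_{(a,i)}=\mathbf 1\{i_a=i\}$, and give these features weight zero. Their salience is $\phi_{(a,i)}(u)=(k+2)u$ if $g_i=-1$, and zero otherwise.

Add $k+1$ features that always equal $1$. The $j$th has constant salience $k+2-j$. Choose their weights so that the first $j$ sum to $(-1)^{k+1-j}\log(5/3)$. Then $\|w^*\|_\infty\le2$.

If exactly $h$ of the indexed entries of $g$ are negative, then $\tau$ selects $h$ indicators and the first $k+1-h$ added features. Therefore
$$2p(x)-1=\chi/4,\qquad\text{where }\chi=\prod_a g_{i_a}.$$

Given the sign $y_0$ of the XOR sample, draw two votes $y,\bar y$, now coded as $\pm1$, with joint probabilities
$$\frac14\Big(1+\frac{y\bar y}{16}+\frac{y_0(y+\bar y)}2\Big).$$
These are nonnegative and sum to one. In the planted case $\mathbb E[y_0\mid x]=\chi/2$, so the law of the votes given $x$ is $\frac14(1+\chi y/4)(1+\chi\bar y/4)$. They are therefore two independent votes from the model.

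Run the learner on these data, and clip its predictions to $[0,1]$. In the planted case, with probability at least $9/10$, a fresh XOR sample satisfies
$$\mathbb E[(2\hat p(x)-1)\,y_0]\ge\frac12\Big(\frac14-\frac2{\sqrt{1000}}\Big)>0.09 .$$
For uniformly random signs this expectation is zero. A constant number of fresh samples distinguishes the two cases. So training and evaluating the predictor must take time $N^{\Omega(k)}=d^{\Omega(t)}$. ∎
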